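# CONVERGENT NEWTON SEQUENCES WITHOUT A CONVERGENT MAJORIZING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every convergent Newton sequence has a convergent majorizing sequence. For $C^3$ operators in Banach spaces, the answer is yes at simple and double zeros. At a triple zero with one-dimensional kernel, we answer in terms of an invariant $\kappa$. If $\kappa<5/8$, every Newton sequence that converges to the zero does so R-linearly. If $5/8<\kappa\le 2$ and $\kappa\ne1$, then, for every positive null sequence with $r_{n+1}/r_n\to1$, some Newton sequence has errors and steps of exact order $r_n$. Convergence can therefore be arbitrarily slow, and the answer is no. This happens for the Hammerstein equation with Green's kernel and nonlinearity $x^{2+p}+x^2/2$, for every $p\in(0,1]$ and a suitable polynomial free term.

*Keywords:* Newton's method, majorizing sequence, singular solution, sublinear convergence, Hammerstein's integral equation.

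*AMS classification:* 45G10, 65H10, 65J15.

## §1. Introduction

Let $X$ and $Y$ be real Banach spaces, $\Omega\subseteq X$ an open set and $F:\Omega\to Y$ a differentiable operator. By a *Newton sequence* for the equation

$$F(x)=0 \tag{1}$$

we mean an infinite sequence in $\Omega$ such that every $F'(x_n)$ is invertible and

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\quad n\ge0. \tag{2}$$

Since Kantorovich [9], the usual way of proving that (2) converges has been to find a convergent real sequence $\{t_n\}$ that majorizes it, in the sense that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. Ezquerro, González and Hernández [4] construct such sequences under the condition $\|F''(x)\|\le\omega(\|x\|)$ of [7]. Their model problem, which we write on $[0,1]$, is the mixed Hammerstein equation

$$x(s)=u(s)+\int_0^1G(s,t)\Big[x(t)^{2+p}+\frac12x(t)^2\Big]dt,\quad s\in[0,1]. \tag{3}$$

Here $p\in(0,1]$, $u$ is continuous, $G$ is the Green function of $-x''$ with Dirichlet conditions, and $\Omega$ is the set of strictly positive functions in $C[0,1]$.

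The literature contains many sufficient conditions for the existence of $\{t_n\}$. We ask whether the technique itself loses anything:

> If a Newton sequence, for instance one for equation (3), converges to a point of $\Omega$, must it have a convergent majorizing sequence?

Equivalently, we ask whether convergence forces

$$\sum_{n\ge0}\|x_{n+1}-x_n\|<\infty. \tag{4}$$

There are good reasons to expect so when the zero has finite multiplicity. In one variable, the errors at a zero of order $k$ decrease with limiting ratio $1-1/k$. At singular zeros in several variables, linear convergence from suitable regions is proved, under regularity conditions, by Reddien [11], Griewank [5], Decker, Keller and Kelley [2], and Izmailov, Kurennoy and Solodov [8]. Descent methods for analytic functions have the finite length property (4), see [1]. Sublinear convergence is known for the chord method [3], and recent work such as [10] obtains fast convergence at singular zeros by changing the algorithm.

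The closest earlier work is that of Griewank and Osborne [6] on irregular singularities, which include the triple zeros studied below. They found that Newton's method may converge with ratio about $2/3$, diverge from arbitrarily close starting points, or behave chaotically. The idea of reducing the iteration to a scalar recurrence at such points is theirs, and our Lemma 1 is a version of it.

In this paper, we consider *all* the Newton sequences that converge to a given zero. Theorem 4 shows that they converge R-linearly at simple zeros, at double zeros, and at triple zeros whose invariant $\kappa$, defined in (5), is less than $5/8$. The first case is classical and the second is essentially contained in [5, 11]. Theorem 5 shows that the constant $5/8$ is sharp: if $5/8<\kappa\le2$ and $\kappa\ne1$, every rate $r_n\to0$ with $r_{n+1}/r_n\to1$ is attained from some starting point. To our knowledge, both this threshold and the existence of arbitrarily slow Newton sequences at a zero of finite multiplicity are new. In §3 we deduce that the answer for (3) is yes when $u$ is constant, and no for an explicit quadratic polynomial $u$.

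Throughout, $C$ denotes positive constants that do not depend on $n$.

## §2. Convergence to singular solutions

The limit $x^*\in\Omega$ of a Newton sequence of a $C^1$ operator solves (1), because $F(x_n)=F'(x_n)(x_n-x_{n+1})$. We call $x^*$ a *simple zero* if $F'(x^*)$ is invertible. For singular zeros we use the following conditions:

(C₁) $F$ is of class $C^3$ near $x^*$ and $F(x^*)=0$.

(C₂) The kernel of $F'(x^*)$ is spanned by a vector $\varphi\ne0$, and its range is the kernel of a bounded linear functional $\psi\neq0$.

Under these conditions, $x^*$ is a *double zero* if $\psi F''(x^*)(\varphi,\varphi)\ne0$. Otherwise there is $w\in X$ with $F'(x^*)w=-\frac12F''(x^*)(\varphi,\varphi)$, and we set

$$a=\tfrac16\,\psi F'''(x^*)(\varphi,\varphi,\varphi),\qquad b=\psi F''(x^*)(\varphi,w).$$

We call $x^*$ a *triple zero* if, in addition to (C₁) and (C₂),

(C₃) $\psi F''(x^*)(\varphi,\varphi)=0$ and $a+b\ne0$.

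This is the usual meaning of the term, since the Lyapunov–Schmidt reduction of (1) is then $(a+b)\xi^3+o(\xi^3)=0$. The number

$$\kappa=\frac{b}{a+b} \tag{5}$$

does not depend on the choice of $\varphi$, $\psi$ and $w$. Every real $\kappa$ occurs, for example at the origin for the planar map $((1-\kappa)\xi^3+\kappa\xi y,\ y-\xi^2)$.

We now fix coordinates, assuming (C₁) and (C₂). Let $Z$ be a closed complement of $\mathbb R\varphi$. Write $x=x^*+\xi\varphi+y$ with $y\in Z$, put $z=(\xi,y)$, and use the equivalent norm $\|z\|=\max\{|\xi|,\|y\|\}$. Composing $F$ with a linear isomorphism does not change (2). We may therefore suppose that $F=(f,g)$ takes values in $\mathbb R\times Z$, where $f$ is the original $\psi F$, and that

$$f'(0)=0,\qquad g'(0)(\xi,y)=y.$$

We take $w=-\frac12g_{\xi\xi}(0)\in Z$, which agrees with the previous definition under (C₃).

Let $z_+$ denote the Newton successor of $z$. From $g(z)+g'(z)(z_+-z)=0$ we obtain, for small $z$,

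$$\|y_+\|\le C\|z\|\,(\|z\|+\|z_+\|). \tag{6}$$

For $\xi\ne0$ we put $\lambda=\log|\xi|$ and $v=y/\xi^2$. Under (C₃) we also put

$$\ell(y)=\psi F''(x^*)(\varphi,y),\qquad \tau=2+\frac{\ell(v-w)}{a+b},$$

so that $\ell(w)=b$. The iteration will be governed by the two real functions

$$\rho(\tau)=\frac{\tau}{1+\tau},\qquad R(\tau)=2-\frac{\kappa}{\tau^2}. \tag{7}$$

Three lemmas precede the theorems. The first one connects (7) with Newton's method.

**Lemma 1.** *Suppose that (C₁)–(C₃) hold.*

*a) Let $K\ge1$. On the set where $\|v\|\le K$, $|\tau|\ge1/K$ and $|1+\tau|\ge1/K$, the Newton step is defined for all sufficiently small $\xi\ne0$, and*

$$\frac{\xi_+}{\xi}=\rho(\tau)+o(1),\qquad v_+=(1-\tau^{-2})w+o(1),\qquad \tau_+=R(\tau)+o(1). \tag{8}$$

*The remainders and their first derivatives with respect to $(\lambda,v)$ tend to zero uniformly on this set as $\xi\to0$.*

*b) Consider a sequence of Newton steps $z\mapsto z_+$ along which $\xi\to0$ and $v$, $v_+$, $\xi_+/\xi$, $\xi/\xi_+$ are bounded. Then $\tau$ is eventually bounded away from $0$ and $-1$, so that (8) holds.*

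*Proof.* For $r\ne0$, let $D_r(\xi,y)=(r\xi,r^2y)$ and $F_r=(r^{-3}f\circ D_r,\ r^{-2}g\circ D_r)$. The map $D_r$ conjugates the Newton maps of $F_r$ and $F$. It preserves $v$ and $\xi_+/\xi$, and it translates $\lambda$. By Taylor's formula and (C₃), as $r\to0$ the operators $F_r$ converge, with two derivatives and uniformly on bounded sets, to

$$F_0(\xi,y)=\big(a\xi^3+\xi\ell(y),\ y-\xi^2w\big).$$

The Newton correction $(\alpha,h)$ of $F_0$ at $(1,v)$ is given by

$$a+\ell(v)+(3a+\ell(v))\alpha+\ell(h)=0,\qquad v-w+h-2\alpha w=0.$$

Eliminating $h$ from the first equation, we get

$$(1+\tau)\alpha=-1,\qquad v+h=(1+2\alpha)w. \tag{9}$$

The same elimination shows that $[F_0'(1,v)]^{-1}$ exists and is uniformly bounded on the set in a). By (9), we have $1+\alpha=\rho(\tau)$ and $(v+h)/(1+\alpha)^2=(1-\tau^{-2})w$. Thus (8) holds for $F_0$ with no remainders at $\xi=1$. It then holds at every $\xi\neq 0$, since the rescaling leaves $F_0$ unchanged.

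The Newton map of $F_r$ and its derivative converge to those of $F_0$, uniformly at these points $(1,v)$. Taking for $r$ the $\xi$-coordinate of the point under consideration gives a).

In b), the rescaled corrections $(\alpha,h)=(\xi_+/\xi-1,\ (\xi_+/\xi)^2v_+-v)$ are bounded, so they satisfy (9) up to $o(1)$. Hence

$$(1+\tau)\alpha=-1+o(1),\qquad \tau\alpha=-\xi_+/\xi+o(1),$$

and the assertion follows. □

The next lemma shows where the constant $5/8$ comes from. For $\kappa=5/8$, the point $-1/2$ is fixed by $R$ and $\rho(-1/2)=-1$.

**Lemma 2.** *Let $\kappa<5/8$. There is $\theta\in(0,1)$ with the following property. If $L\ge2$, the numbers $\tau_1,\dots,\tau_L$ are at most $7/10$, and $\tau_j\ne0$ and $\tau_{j+1}=R(\tau_j)$ for $j<L$, then*

$$\prod_{j=1}^{L-1}|\rho(\tau_j)|\le\frac73\,\theta^{(L-2)/2}.$$

*Proof.* If $\kappa\le0$, then $R\ge2$ and there are no such numbers. Let $0<\kappa<5/8$. The inequality $R(\tau)\le7/10$ implies $\tau^2\le10\kappa/13<49/100$. Hence $|\tau_j|<7/10$ and $|\rho(\tau_j)|<7/3$ for $j\le L-1$. Moreover, $\tau_1,\dots,\tau_{L-2}$ belong to the compact set

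$$T=\{\tau\ne0:|R(\tau)|\le7/10\}\subset(-7/10,7/10).$$

We claim that

$$\min\big\{|\rho(\tau)|,\ |\rho(\tau)\rho(R(\tau))|\big\}<1,\quad\tau\in T. \tag{10}$$

If $\tau>-1/2$, then $|\rho(\tau)|<1$. So let $\tau=-t$ with $1/2\le t<7/10$. If $R(\tau)\ge0$, the product in (10) is at most $\frac73\cdot\frac7{17}<1$. If $R(\tau)=-t'<0$, then

$$t+t'<t+\frac5{8t^2}-2\le1,$$

because the middle expression decreases on $[1/2,7/10]$. Hence $tt'<(1-t)(1-t')$, which proves (10).

By compactness, the minimum in (10) is at most some $\theta<1$. Going from left to right, we can split the product into blocks of one or two factors, each of value at most $\theta$, with at most one factor left over. There are at least $(L-2)/2$ blocks. □

Above $5/8$, the orbits of $R$ can be steered so as to increase or decrease $|\xi|$.

**Lemma 3.** *Let $5/8<\kappa\le2$ and $\kappa\ne1$. There are compact intervals $J_+,J_-\subset J\subset\operatorname{int}J'$, with $J'\subset(-\infty,0)$ compact, and positive integers $n_+,n_-$ such that:*

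*a) the sets $R^j(J_\pm)$, $0\le j<n_\pm$, contain neither $0$ nor $-1$;*

*b) $R^{n_\pm}$ maps $J_\pm$ onto $J'$, and $|(R^{n_\pm})'|\ge4$ on $J_\pm$;*

*c) the functions $S_\pm(t)=\sum_{j=0}^{n_\pm-1}\log|\rho(R^j(t))|$ satisfy $S_+\ge2$ on $J_+$ and $S_-\le-2$ on $J_-$.*

*Proof.* The inverse branches of $R$ are $\pm\iota$, where $\iota(t)=\sqrt{\kappa/(2-t)}$ is positive and increasing for $t<2$. Put $s_0=0$ and $s_{j+1}=\iota(s_j)$ as long as $s_j<2$. This sequence increases, and $s_1\le1$, $s_2\le\sqrt2$. For $t<0$ we have $s_{j-1}<\iota^j(t)<s_j$ whenever $j\ge1$ and $s_j$ is defined. If $s_k<2$, let

$$\Phi_k(t)=-\iota^{k+1}(t),\qquad P_k(t)=|\rho(\Phi_k(t))|\prod_{j=1}^k\rho(\iota^j(t)),\qquad t<0.$$

The orbit of $\Phi_k(t)$ under $R$ passes through the positive numbers $\iota^k(t),\dots,\iota(t)$ and then reaches $t$. Each factor $\rho(\iota^j(t))$ above lies in $(0,2/3)$.

Firstly, we study the iterates of $\Phi_k$. This function is bounded, continuous and negative on $(-\infty,0]$, so it has a fixed point $\tau^{(k)}<0$. With the principal square root, $\iota$ maps $\mathbb C\setminus[2,\infty)$ into the right half-plane and takes non-real points to non-real points. Hence $\Phi_k$ maps the simply connected domain $\mathbb C\setminus[0,\infty)$ holomorphically into the left half-plane, which is a proper subset of it. By the Riemann mapping theorem and the Schwarz lemma, the iterates $\Phi_k^L$ converge locally uniformly to $\tau^{(k)}$ as $L\to\infty$. Their derivatives therefore converge locally uniformly to zero.

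Secondly, take $k=0$. The values of $\Phi_0$ on $(-\infty,0)$ lie in $(-1,0)$. Its fixed point solves $t^2(2-t)=\kappa>5/8$, so that $\tau^{(0)}<-1/2$ and $P_0(\tau^{(0)})>1$.

Thirdly, we find $k\ge1$ such that $\Phi_k\ne-1$ and $P_k<1$ on $(-\infty,0)$. There are two cases.

- Suppose that all the $s_j$ are less than $2$. They converge to a root $s$ of $s^2(2-s)=\kappa$, and $s\ne1$ because $\kappa\ne1$. Since $\Phi_k\to-s$ uniformly, for large $k$ we have $\Phi_k\neq-1$ and $P_k\le C(2/3)^k<1$.
- Otherwise, $s_k<2\le s_{k+1}$ for some $k\ge2$. Then $s_k=2-\kappa/s_{k+1}^2\ge3/2$, so that $\Phi_k<-3/2$ and $|\rho(\Phi_k)|<3$. Since $\iota(t)<1$, we get $P_k<3\cdot\frac12\cdot\frac23=1$.

Finally, choose $J$ and $J'$ as in the statement, with $\tau^{(0)}$ and $\tau^{(k)}$ interior to $J$. For large $L$, set

$$J_+=\Phi_0^L(J'),\quad n_+=L,\qquad J_-=\Phi_k^L(J'),\quad n_-=(k+1)L.$$

Property a) holds by construction. The inclusions $J_\pm\subset J$ and property b) follow from the first step. Moreover,

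$$\frac1LS_-(\Phi_k^L(t))=\frac1L\sum_{i=0}^{L-1}\log P_k(\Phi_k^i(t))\longrightarrow\log P_k(\tau^{(k)})<0$$

uniformly on $J'$. The corresponding limit for $S_+$ is $\log P_0(\tau^{(0)})>0$. This gives c). □

We can now state the two main results.

**Theorem 4.** *Let $F$ satisfy (C₁), and let $x^*$ be a simple zero, a double zero, or a triple zero with $\kappa<5/8$. For every Newton sequence that converges to $x^*$, there are $C>0$ and $q\in(0,1)$ such that $\|x_n-x^*\|\le Cq^n$ for all $n$. In particular, the convergent sequence $t_n=2C(1-q^n)/(1-q)$ majorizes $\{x_n\}$.*

*Proof.* At a simple zero the convergence is quadratic. In the other cases, put $e_n=\|z_n\|$, which is positive since $F'(x_n)$ is invertible, and $q_n=e_{n+1}/e_n$. By (6), for large $n$,

$$\|y_{n+1}\|\le C(q_n^{-1}+q_n^{-2})\,e_{n+1}^2. \tag{11}$$

Thus, along any subsequence on which $q_n$ is bounded away from zero, we eventually have $e_{n+1}=|\xi_{n+1}|$, and $v_{n+1}$ is bounded. If $q_n\to\infty$ along the subsequence, then $v_{n+1}\to0$.

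*Double zero.* If $q_n<1/3$ for all large $n$, there is nothing to prove. Otherwise $\|v_n\|\le K$ for infinitely many $n$, for some $K\ge1$. We argue as in Lemma 1, now with $F_r=r^{-2}F\circ D_r$. The limit operator is $(\frac12f_{\xi\xi}(0)\xi^2,\ y-\xi^2w)$, whose Newton map sends every $(1,v)$ to $(1/2,0)$. Hence $\xi_+/\xi=1/2+o(1)$ and $v_+=o(1)$, uniformly for $\|v\|\le K$. By induction, $\|v_n\|\le K$ for all large $n$, and $q_n\to1/2$.

*Triple zero, first case.* Suppose that, for some $K$, infinitely many iterates lie in the set

$$\{\xi\neq0,\ \|v\|\le K,\ \tau\ge7/10\}. \tag{12}$$

We may assume $K\ge2\|w\|+1$. On this set, $\rho(\tau)$ stays in a compact subset of $(0,1)$, and

$$|1-\tau^{-2}|<2,\qquad R(\tau)\ge2-\frac58\cdot\frac{100}{49}>0.72.$$

By Lemma 1 a), a point of (12) with small $\xi$ is mapped into (12), and $|\xi|$ is reduced by a fixed factor. The conclusion follows.

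*Triple zero, second case.* Suppose that, for every $K$, only finitely many iterates lie in (12). Then $Q=\sup_nq_n$ is finite. Indeed, $q_n\to\infty$ along a subsequence would give $v_{n+1}\to0$ and $\tau_{n+1}\to2-\kappa>7/10$.

Take $\theta$ from Lemma 2 and $L\ge2$ with $\frac73Q\,\theta^{(L-2)/2}<\frac12$. It suffices to show that $e_{n+L}\le e_n/2$ for all large $n$.

Suppose that this fails along a subsequence. There, each of $q_n,\dots,q_{n+L-1}$ lies in $[Q^{1-L}/2,\,Q]$, so $v_{n+1},\dots,v_{n+L}$ are bounded by (11). Passing to a further subsequence, we may suppose that $\tau_{n+j}\to\bar\tau_j\le7/10$ for $1\le j\le L$. For $1\le j<L$, Lemma 1 b) gives

$$\bar\tau_j\notin\{0,-1\},\qquad\bar\tau_{j+1}=R(\bar\tau_j),\qquad q_{n+j}\to|\rho(\bar\tau_j)|.$$

Lemma 2 now yields

$$\frac12\le Q\prod_{j=1}^{L-1}|\rho(\bar\tau_j)|\le\frac73Q\,\theta^{(L-2)/2}<\frac12,$$

a contradiction. □

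**Theorem 5.** *Suppose that (C₁)–(C₃) hold with $5/8<\kappa\le2$ and $\kappa\ne1$. Let $r_n>0$ satisfy $r_n\to0$ and $r_{n+1}/r_n\to1$. Then every neighbourhood of $x^*$ contains a Newton sequence such that, for some $C>0$ and all $n\ge0$,*

$$C^{-1}r_n\le\|x_n-x^*\|\le Cr_n,\qquad C^{-1}r_n\le\|x_{n+1}-x_n\|\le Cr_n. \tag{13}$$

*If $\sum r_n=\infty$, this sequence converges to $x^*$ and has no convergent majorizing sequence.*

*Proof.* We use the objects of Lemma 3. Put $\hat v(t)=(1+(t-2)/\kappa)\,w$. A point with $v=\hat v(t)$ has $\tau=t$, and $(1-t^{-2})w=\hat v(R(t))$. Choose $K$ so large that

$$\max_{J'}\|\hat v\|\le\frac K2,\qquad\frac14\max_{J_\pm}|S_\pm'|+\frac{\|w\|}{\kappa}\le\frac K4.$$

We call a $C^1$ curve $z(t)$, $t\in J$, *admissible* if

$$\xi(t)\ne0,\qquad\tau(t)=t,\qquad\|v(t)\|\le K,\qquad|\lambda'(t)|+\|v'(t)\|\le K.$$

On such a curve, the oscillation of $\lambda$ is at most $K|J|$, where $|J|$ is the length of $J$.

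Firstly, we describe how admissible curves are transformed. If the remainders in (8) are omitted, $n_\pm$ steps take $z(t)$, $t\in J_\pm$, to a point with coordinates

$$\tilde\tau=R^{n_\pm}(t),\qquad\tilde\lambda=\lambda(t)+S_\pm(t),\qquad\tilde v=\hat v(\tilde\tau). \tag{14}$$

By Lemma 3 b), the curve (14) can be parametrized by $\tilde\tau\in J'$. It then satisfies $\|\tilde v\|\le K/2$ and

$$\Big|\frac{d\tilde\lambda}{d\tilde\tau}\Big|+\Big\|\frac{d\tilde v}{d\tilde\tau}\Big\|\le\frac{K+\max|S'_\pm|}4+\frac{\|w\|}\kappa\le\frac K2.$$

The number of steps is fixed, and by Lemma 3 a) they are taken at values of $\tau$ in a compact set that avoids $0$ and $-1$. So Lemma 1 a) applies at each step. In the coordinates $(\lambda,v)$, the difference between the true image and (14) therefore tends to zero in $C^1(J_\pm)$ as $\max\lambda\to-\infty$, uniformly over admissible curves.

Since $J\subset\operatorname{int}J'$, there are constants $\lambda_*$ and $C_1$ such that every admissible curve with $\lambda\le\lambda_*$ has, for each choice of sign, a closed subarc with the following properties:

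[I] It is mapped by $n_\pm$ Newton steps onto an admissible curve.

[II] At each of its points, these steps together raise $\lambda$ by at least $1$ for the sign $+$, and lower it by at least $1$ for the sign $-$.

[III] Throughout these steps, $\lambda$ stays within $C_1$ of its initial value, $\|v\|\le C_1$, and $|\xi_+-\xi|\ge|\xi|/C_1$.

The last inequality holds because $\rho(\tau)-1=-1/(1+\tau)$ is bounded away from zero for bounded $\tau$.

Secondly, we choose the signs. Let $M=K|J|+C_1+1$. Replacing $r_n$ by $r_{\max\{n,n_0\}}$ only affects the constant in (13). Taking $n_0$ large, we may thus suppose that, for all $n$,

$$\log r_n+M\le\lambda_*,\qquad|\log r_{n+j}-\log r_n|\le1\quad(0\le j\le\max\{n_+,n_-\}).$$

At time $0$ we take the admissible curve $\xi=r_0$, $v=\hat v(t)$. Suppose that at time $n$ we have an admissible curve on which $d=\lambda-\log r_n$ satisfies $|d|\le M$.

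- If $d\ge0$ somewhere on the curve, we use the sign $-$. Then $d\ge-K|J|$ on the whole curve. At time $n+n_-$, the value of $d$ has not increased and has fallen by at most $C_1+1$.
- If $d<0$ on the whole curve, we use the sign $+$. At time $n+n_+$, the value of $d$ has not decreased and has risen by at most $C_1+1$.

In both cases $|d|\le M$ on the new admissible curve, so the construction continues indefinitely.

Finally, the points of the initial curve that follow the first $k$ chosen subarcs form a decreasing sequence of non-empty compact sets. Let $z_0$ be a point in their intersection. Its Newton sequence is well defined. By [III], both $v_n$ and $\lambda_n-\log r_n$ are bounded, and $|\xi_{n+1}-\xi_n|\ge|\xi_n|/C_1$. This proves (13). The bounds on $v_n$ and $\lambda_n-\log r_n$ do not depend on $n_0$, so the sequence lies in any prescribed neighbourhood of $x^*$ if $n_0$ is large. If $\sum r_n=\infty$, then (4) fails. □

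Theorem 5 allows rates such as $1/n$ or $1/\log\log n$. In fact, no rate of convergence can be guaranteed. Given any positive $\varepsilon_n\to0$, take for $r_n$ the arithmetic means of the non-increasing sequence $\sup_{j\ge n}\sqrt{\varepsilon_j}$. The theorem then gives a convergent Newton sequence with $\|x_n-x^*\|/\varepsilon_n\to\infty$.

The values $\kappa=5/8$ and $\kappa>2$ are not decided here. The next remark shows that $\kappa=1$ has to be excluded from Theorem 5.

**Remark 6.** For $F(\xi,y)=(\xi y,\ y-\xi^2)$ we have $\kappa=1$ and $\tau=1+v$, and (8) holds with no remainders. A Newton sequence has $\xi_n\ne0$ for all $n$, since otherwise the next iterate would be the singular point $0$. If some $|\tau_n|\ge1$, all later values of $\tau$ lie in $[1,2)$ and the convergence is linear. If $|\tau_n|<1$ for all $n$, then

$$|v_{n+1}\xi_{n+1}|=|v_n\xi_n|/|\tau_n|,\qquad 0<|v_n|<2,$$

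so $\xi_n$ does not tend to zero. Hence every convergent Newton sequence of this system converges R-linearly.

The starting points in Theorem 5 are specially chosen, and we do not claim that they have positive measure. At a zero of multiplicity four, however, (4) can fail on an open set of starting points.

**Proposition 7.** *Let $F(\xi,y)=(7y^2+9\xi^4-\xi^6,\ y-\xi^2)$. If $\delta>0$ is small, Newton's method converges to the isolated zero $(0,0)$ from every point of the open set*

$$U=\{0<|\xi|<\delta,\ |y+3\xi^2|<\xi^4\},$$

*and $|\xi_{n+1}-\xi_n|\sim2\sqrt{24/(11n)}$. In particular, (4) fails.*

*Proof.* On $y=\xi^2$ the first component is $16\xi^4-\xi^6$, so the zero is isolated. Put $\sigma=y/\xi^2+3$. Then $\det F'=-\xi^3(48-28\sigma+6\xi^2)$, and the Newton step is

$$\xi_+=-(1-\epsilon)\xi,\qquad\sigma_+=\frac{3\epsilon^2-4\epsilon}{(1-\epsilon)^2},\qquad\text{where}\quad\epsilon=\frac{11\xi^2-7\sigma^2}{48-28\sigma+6\xi^2}.$$

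In $U$ we have $|\sigma|<\xi^2$. Hence $\epsilon=\frac{11}{48}\xi^2+O(\xi^4)$ and $|\sigma_+|=\frac{11}{12}\xi^2+O(\xi^4)<\xi_+^2$. So $U$ is invariant, the signs of $\xi_n$ alternate, and $\xi_{n+1}^{-2}=\xi_n^{-2}+\frac{11}{24}+O(\xi_n^2)$. The assertions follow. □

## §3. Application to particular equations (3)

Let $H(x)=x^{2+p}+x^2/2$, and let $\mathcal G$ be the integral operator with kernel $G$. Equation (3) is (1) with $F(x)=x-u-\mathcal GH(x)$. This operator is of class $C^\infty$ in $\Omega$, and $F'(x)y=y-\mathcal G(H'(x)y)$ is a compact perturbation of the identity.

The kernel of $F'(x)$ consists of the solutions of

$$\varphi''+H'(x)\varphi=0,\qquad\varphi(0)=\varphi(1)=0, \tag{15}$$

so its dimension is at most one. By the Fredholm alternative and the symmetry of $G$, condition (C₂) holds at every singular solution $x^*$, with

$$\psi(y)=\int_0^1H'(x^*)\varphi y\,ds,\qquad\psi(\mathcal Gy)=\int_0^1\varphi y\,ds. \tag{16}$$

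**Theorem 8.** *Let $p\in(0,1]$.*

*a) If $u$ is constant, every Newton sequence for (3) that converges to a point of $\Omega$ does so R-linearly, and has a convergent majorizing sequence.*

*b) Let $c$ be the positive root of $(2+p)c^{1+p}+c=4\pi^2$, and let*

$$u(s)=c-\tfrac12H(c)\,s(1-s).$$

*Then $x^*\equiv c$ is a triple zero with $1<\kappa<10/7$. Consequently, for every $\{r_n\}$ as in Theorem 5, there is a Newton sequence of positive functions that satisfies (13). In particular, some Newton sequence for (3) converges uniformly to $x^*$ and has no convergent majorizing sequence.*

*Proof.* a) A solution $x\in\Omega$ satisfies $x''=-H(x)<0$ and $x(0)=x(1)$. Thus $x'$ has exactly one zero, $x'(0)\neq0$, and $x'$ solves the differential equation in (15). If a non-trivial solution $\varphi$ of (15) vanished in $(0,1)$, Sturm's separation theorem would give two zeros of $x'$. So at a singular solution $\varphi$ has constant sign, and by (16),

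$$\psi F''(x)(\varphi,\varphi)=-\int_0^1H''(x)\varphi^3\,ds\ne0.$$

Every solution is therefore simple or double, and Theorem 4 applies.

b) Since $\mathcal G1=s(1-s)/2$, we have $F(c)=0$. Put $h_j=H^{(j)}(c)$, so that $h_1=4\pi^2$ and $\varphi(s)=\sin2\pi s$. By (16),

$$\psi F''(c)(\varphi,\varphi)=-h_2\int_0^1\varphi^3\,ds=0.$$

The equation for $w$ is $-w''-h_1w=\frac12h_2\varphi^2$ with $w(0)=w(1)=0$. One solution is

$$w(s)=-\frac{h_2}{4h_1}\Big(1+\frac13\cos4\pi s-\frac43\cos2\pi s\Big).$$

Using (16) again, we obtain

$$a=-\frac{h_3}6\int_0^1\varphi^4\,ds=-\frac{h_3}{16},\qquad b=-h_2\int_0^1\varphi^2w\,ds=\frac{5h_2^2}{48h_1}.$$

With $\zeta=(2+p)c^p$, we have

$$h_1h_3=p(1+p)(\zeta^2+\zeta),\qquad h_2^2=(1+p)^2\zeta^2+2(1+p)\zeta+1.$$

Hence $0<h_1h_3<h_2^2/2$ for $0<p\le1$. It follows that $a+b>0$ and

$$\kappa=\frac{5h_2^2}{5h_2^2-3h_1h_3}\in\Big(1,\frac{10}7\Big).$$

Theorem 5 now applies, and the choice $r_n=1/(n+1)$ gives the last assertion. □

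Part a) covers the equation with $u=1$ and $p=1/2$ that is worked out in [4]. For a given $p$, the operators in a) and b) have the same second derivative, and hence the same function $\omega$. Nevertheless, when $\sum r_n=\infty$, no majorizing sequence can establish the convergence of the sequences in b), even if it is started at a later iterate.
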